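\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\alg}{C_{alg}}
\newcommand{\opt}{C_{opt}}
\newcommand{\smax}{s_{max}}

\title{A Short Proof of the Guarantee for Training-Free\\ Online Multi-LLM Routing, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Silwal route queries to budget-limited language models with weights learned once, from the first $\epsilon$-fraction of a randomly ordered stream. Their main theorem asserts a competitive ratio of $1-O(\epsilon+\delta)$, where $\delta$ is the estimation error, whenever the optimum is large compared with a single score. We prove this guarantee from one Chernoff bound, one first-order condition and weak duality. The statement first needs a correction, because it is false as printed. Rejections, ties and exploration spending must be dealt with, and even then one expensive query can take away half of the performance. Dividing the learning objective by a small power of the geometric mean of the weights removes this last obstacle. The claimed ratio then holds under the original lower bound on the optimum, with no restriction on costs. The same proof covers the undivided objective when costs are small.
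\end{abstract}

\section{Introduction}

A provider of several Large Language Models (LLMs), each with its own token budget, must decide on arrival which model answers each query. Wu and Silwal~\cite{ws} propose to observe a small fraction of the queries, minimize the dual objective on this sample, and use the minimizer as a fixed vector of routing weights. Their Theorem~1 states that, for $M$ models and a random arrival order,
\begin{equation}\label{eq:claim}
\frac{\opt}{\smax}\ \ge\ \Omega\!\left(\frac{\alpha M\log(M|\Phi|/\epsilon)}{\epsilon^3(1+\delta)}\right)
\qquad\Longrightarrow\qquad
\frac{\alg}{\opt}\ \ge\ 1-O(\epsilon+\delta).
\end{equation}
Here $\smax$ is the largest score, $\Phi$ is an $\epsilon$-net of routing rules, and $\alpha>0$ is a scaling constant. The hypothesis is notable for saying nothing about the cost of a single query.

The argument in~\cite{ws} compares two integer optima, applies Bernstein's inequality twice, tunes $\alpha$, separates cases by the sign of each weight and by whether each budget overflows, and finally rounds to the net. It also has a gap. Its Lemma~4 assumes that sampled costs are close to their means, and its Lemma~5 uses this without proof. The gap cannot be filled, since \eqref{eq:claim} fails for the printed algorithm even when $M=1$ and $\delta=0$ (Proposition~\ref{prop:false}).

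We give a short proof of a corrected statement, based on two observations. The first is that \emph{weights convert costs into scores}. A query is routed only if its weighted cost is below its score, so one bound on scores controls every sampling error. The second is that \emph{overflow need not be analyzed}. The queries that arrive after the sample and slightly before the end form another uniformly random set. The bound that applies to the sample therefore shows that they all fit, and they already earn nearly the optimum.

The contributions of this note are the following.
\begin{enumerate}
\item A \textbf{short proof} with explicit constants, which uses none of the steps listed above (Theorem~\ref{thm:main}).
\item The \textbf{ratio of \eqref{eq:claim} under the hypothesis of \eqref{eq:claim}}, for arbitrary costs, once the algorithm is corrected as in Section~\ref{sec:learn}.
\item \textbf{Counterexamples} to the printed statement, one for each correction (Section~\ref{sec:hard}).
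\end{enumerate}

\subsection{Background and Problem Setup}

\noindent\textbf{Learning Dual Weights.}
The method is due to Devanur and Hayes~\cite{dh}, who treated AdWords, where score and cost coincide. Our general plan is also theirs: take a union bound over routing rules, use optimality on the sample, and finish with duality. The closest proofs are those of Feldman et al.~\cite{fhkms} and Agrawal, Wang and Ye~\cite{awy} for packing programs. Both assume exact data and small costs, so neither yields \eqref{eq:claim}. Our corrected objective has the form of Karmarkar's potential function~\cite{karmarkar}. Appendix~\ref{app:related} compares the proofs further.

\medskip\noindent\textbf{Problem Definition.}
A set $Q$ of $n$ queries arrives in uniformly random order. Serving query $j$ on LLM $i\in[M]$ earns the score $d_{ij}\ge0$ and takes $g_{ij}\ge0$ from the budget $B_i>0$. Put $\smax=\max_{i,j}d_{ij}>0$. The offline optimum is
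\[
\opt=\max\Big\{\sum_{i,j}d_{ij}x_{ij}\ :\ \sum_j g_{ij}x_{ij}\le B_i\ \ \forall i,\quad \sum_i x_{ij}\le1\ \ \forall j,\quad x_{ij}\in\{0,1\}\Big\}.
\]
As in~\cite{ws}, each LLM serves the queries routed to it in order of arrival, for as long as their total cost stays within its budget. The total score of the served queries is $\alg$. We write $P$ for the set of the first $\epsilon n$ queries, where $\epsilon n$ is a positive integer.

\section{Methodology}

\subsection{Score and Cost Estimates}

The router sees only nonnegative estimates $\hat d_{ij}$ and $\hat g_{ij}$, which do not depend on the arrival order and satisfy
\begin{equation}\label{eq:acc}
(1-\delta)\hat d_{ij}\le d_{ij}\le(1+\delta)\hat d_{ij},
\qquad
(1-\delta)\hat g_{ij}\le g_{ij}\le(1+\delta)\hat g_{ij}.
\end{equation}
In~\cite{ws} the estimates are averages over nearby historical queries, each of which is assumed accurate up to a factor $1\pm O(\delta)$. Averaging those inequalities and absorbing the constant into $\delta$ gives \eqref{eq:acc}.

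\subsection{Routing with Learned Weights}\label{sec:learn}

\noindent\textbf{Routing Rule.}
The \emph{options} of query $j$ are the LLMs with $\hat d_{ij}>0$, together with the option $0$ of not routing it, for which $\hat d_{0j}=\hat g_{0j}=\gamma_0=0$. For weights $\gamma\in\mathbb R^M_{\ge0}$, define
\[
u_j(\gamma)=\max_{\text{options }i}\big(\alpha\hat d_{ij}-\gamma_i\hat g_{ij}\big),
\qquad
F(\gamma,P)=\epsilon\sum_{i}\gamma_iB_i+\sum_{j\in P}u_j(\gamma).
\]
Including the LLMs with $\hat d_{ij}=0$ would not change the maximum. Query $j$ is \emph{tied} if two options attain it. For $i\in[M]$, set $x_{ij}(\gamma)=1$ if $i$ is the only option that attains it, and $x_{ij}(\gamma)=0$ otherwise.

\medskip\noindent\textbf{Algorithm 1} (with a parameter $0\le\theta<1$).
\begin{enumerate}
\item Send each query of $P$ to a uniformly random element of $\{0\}\cup[M]$, but skip it if this would raise the estimated spending of the chosen LLM $i$ above $\epsilon B_i$.
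\item Compute
\begin{equation}\label{eq:obj}
\gamma^*\in\operatorname*{argmin}_{\gamma}\ \frac{F(\gamma,P)}{(\gamma_1\cdots\gamma_M)^{\theta/M}},
\end{equation}
over $\gamma\ge0$ if $\theta=0$ and over $\gamma>0$ otherwise. If $F(0,P)=0$, take $\gamma^*=0$.
\item Route every later query according to $x(\gamma^*)$.
\end{enumerate}
The minimum exists: if $F(0,P)>0$, then $F(\gamma,P)$ is at least a positive multiple of $1+\|\gamma\|$, so the quotient tends to infinity as $\|\gamma\|\to\infty$ and, for $\theta>0$, as any weight tends to $0$.

\medskip\noindent\textbf{Differences from the Printed Algorithm.}
With $\theta=0$ this is the algorithm of~\cite{ws}, with three amendments. We keep option $0$ after the first stage; it corresponds to the constraint $\beta_j\ge0$ of their dual program, which their formula for $F$ omits. We specify how ties are treated. We also cap the spending of the first stage. Taking $\theta>0$ is the fourth change, and is needed only when costs can be large.

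\medskip\noindent\textbf{The Control Parameter.}
Replacing $\gamma$ by $\alpha\gamma$ shows that the routing does not depend on $\alpha$. We therefore set $\alpha=1$ in the algorithm. In \eqref{eq:claim}, $\alpha$ is a fixed constant (see Appendix~\ref{app:assump}).

\section{Theoretical Guarantees}

A finite set $\Phi$ of weight vectors is an \emph{$\epsilon$-net} if for every $\gamma$ some $\gamma'\in\Phi$ has $|x_{ij}(\gamma)-x_{ij}(\gamma')|\le\epsilon$ for all $i,j$. Since $x$ takes values in $\{0,1\}$ and $\epsilon<1$, there are then at most $|\Phi|$ distinct routings $x(\gamma)$. Put $L=\ln(8M|\Phi|/\epsilon)$.

\begin{theorem}\label{thm:main}
Let $\kappa>0$ satisfy $\opt/\smax\ge 4ML/(\kappa\epsilon^2)$, and let Assumption~\ref{as:ties} hold. Suppose that
\[
\textup{(a)}\ \ \theta\ge2\kappa,
\qquad\text{or}\qquad
\textup{(b)}\ \ g_{ij}\le \frac{\kappa\epsilon^2}{4L}\,B_i\ \text{ for all } i,j.
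\]
Then, with probability at least $1-\epsilon$, Algorithm~1 achieves
\[
\frac{\alg}{\opt}\ \ge\ 1-(15\epsilon+4\delta+6\kappa+\theta).
\]
\end{theorem}

To recover \eqref{eq:claim}, let $A$ be the constant hidden in its $\Omega(\cdot)$. We may assume $\epsilon\le1/8$ and $\delta\le1/4$. Then $L\le2\ln(M|\Phi|/\epsilon)$, so the hypothesis of \eqref{eq:claim} allows $\kappa=10\epsilon/(A\alpha)=O(\epsilon)$. Case (a) with $\theta=2\kappa$ gives the ratio $1-O(\epsilon+\delta)$ with probability $1-\epsilon$, and hence also in expectation. This choice of $\theta$ needs no knowledge of $\opt$, $\smax$, $\delta$ or $\Phi$. Case (b) gives the same ratio for the original objective, $\theta=0$.

Ties are handled by the usual convention~\cite{dh,awy}. An arbitrarily small random perturbation of the estimated scores enforces it (Appendix~\ref{app:assump}).

\begin{assumption}[General position]\label{as:ties}
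For every $\gamma$, at most $M$ queries are tied.
\end{assumption}

The theorem is trivial unless $15\epsilon+4\delta+6\kappa+\theta<1$, which we assume in its proof. Put $s=\max_{i,j}\hat d_{ij}$ and $K=3L/\epsilon^2$. Since $\delta<1/4$, we have $s\le\frac43\smax$, and the hypothesis on $\opt$ gives
\begin{equation}\label{eq:large}
MKs\le\kappa\,\opt .
\end{equation}
Let the \emph{window} $W$ consist of the $\lfloor(1-5\epsilon-\delta-\kappa)n\rfloor$ queries that directly follow $P$. Because $1/n\le\epsilon$, its relative size $w=|W|/n$ satisfies
\begin{equation}\label{eq:w}
\epsilon\ \le\ 1-6\epsilon-\delta-\kappa\ \le\ w\ \le\ 1-5\epsilon-\delta-\kappa .
\end{equation}
For $f\in\mathbb R^Q$ and $S\subseteq Q$, write $f[S]=\frac n{|S|}\sum_{j\in S}f_j$ for the total of $f$ extrapolated from $S$. Each routing $x$ has a score vector $v$ and cost vectors $c_1,\dots,c_M$, with entries
\[
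v_j=\sum_i\hat d_{ij}x_{ij},\qquad c_{ij}=\hat g_{ij}x_{ij}.
\]
The first lemma says that the sample predicts all of these (proof in Appendix~\ref{app:sample}).

\begin{lemma}\label{lem:sample}
With probability at least $1-\epsilon$, the following holds for every routing $x(\gamma)$, every $f\in\{v,c_1,\dots,c_M\}$ and both $S\in\{Q,W\}$:
\[
\big|f[S]-f[P]\big|\le3\epsilon f[P]+K\|f\|_\infty .
\]
\end{lemma}

The second lemma describes the learned routing on the sample (proof in Appendix~\ref{app:kkt}).

\begin{lemma}\label{lem:kkt}
Let $D=F(\gamma^*,P)/\epsilon$. There are reserves $r_1,\dots,r_M\ge0$ such that the routing $x(\gamma^*)$ satisfies
\[
c_i[P]\le B_i-r_i,\qquad \gamma_i^*r_i=\frac{\theta D}{M},\qquad (1-\theta)D-\frac{Ms}{\epsilon}\le v[P]\le D .
\]
\end{lemma}

The two lemmas explain both the denominator in \eqref{eq:obj} and the threshold in \eqref{eq:claim}. After multiplication by $\gamma^*_i$, the additive error in the cost of LLM $i$ is at most $Ks$, while its reserve is $\theta D/M$. By duality $D$ is at least about $\opt$. For $\theta$ of order $\epsilon$, the reserve thus covers the error once $\opt/s$ is of order $ML/\epsilon^3$. Appendix~\ref{app:main} carries this out.

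\section{Evaluation on Hard Instances}\label{sec:hard}

In this section $\theta=\delta=0$, the parameters $\alpha>0$ and $\epsilon<1/2$ are fixed, and $n\to\infty$. Exact estimates arise in the model of~\cite{ws} when the historical neighbors of each query are copies of it.

\begin{proposition}\label{prop:false}
There are instances in general position that satisfy the hypothesis of \eqref{eq:claim}, whatever its hidden constant, and on which $\alg\le(\frac12+o(1))\opt$ with probability at least $\frac12-\epsilon$. This holds both for the algorithm printed in~\cite{ws} and for Algorithm~1 with $\theta=0$.
\end{proposition}

\begin{proof}
Let $n$ be even, $M=1$ and $B_1=2n$. The scores are distinct numbers in $[1-1/n,1]$. One query costs $3n/2$ and all others cost $1$. The ratios of score to cost are distinct, so Assumption~\ref{as:ties} holds and there is a net with $|\Phi|\le n+1$. Serving the cheap queries shows that $\opt\ge n-2$, so the hypothesis holds for large $n$.

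With probability $\frac12-\epsilon$, the expensive query arrives at a position in $(\epsilon n,n/2]$. In that case $F(\cdot,P)$ has slope at least $2\epsilon n-\epsilon n>0$, with or without option $0$. Hence $\gamma^*=0$ and every later query is routed. The expensive query fits when it arrives, and it leaves room for only $n/2$ cheap queries in total. Thus $\alg\le n/2+1$.
\end{proof}

The expected ratio is at most $\frac34+\frac\epsilon2+o(1)$, so \eqref{eq:claim} fails in expectation too. Each of the other three amendments also addresses a failure of the printed algorithm, and these failures occur even with unit costs.

\medskip\noindent\textbf{No Option $0$.}
Take $M=1$ and $B_1<n$. Without option $0$, the function $F(\cdot,P)$ is affine with slope $\epsilon(B_1-n)<0$, so it has no minimizer on $\gamma\ge0$.

\medskip\noindent\textbf{Ties.}
Take $M=2$, $B_1=B_2=n/2$ and all scores equal to $1$. A fixed tie-breaking order treats all queries after $P$ alike. Then $|\Phi|\le3$ suffices and $\opt=n$, but $\alg\le(\frac12+\epsilon)n$.

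\medskip\noindent\textbf{Uncapped Exploration.}
Take $M=1$ and $B_1=\sqrt n$, an integer. Choose distinct positive scores, $\sqrt n$ of them in $[\frac12,1]$ and the rest below $1/n$. Then $|\Phi|\le n+1$ suffices and $\opt\ge\sqrt n/2$. With probability $1-e^{-\Omega(\epsilon n)}$, the uncapped first stage spends the whole budget on $\sqrt n$ uniformly random queries. Hence $\mathbb E[\alg]\le2+o(1)$.

\section{Limitations \& Conclusion}

\noindent\textbf{Scope.}
Theorem~\ref{thm:main} is a corrected form of the theorem of~\cite{ws}; the printed form is false. For arbitrary costs our guarantee concerns the objective \eqref{eq:obj} with $\theta>0$, and for the original objective it requires small costs. If the scores are perturbed to reach general position, then $\Phi$ must be a net for the perturbed instance, which can be larger. Our examples concern the worst case and do not bear on the experiments of~\cite{ws}.

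\medskip\noindent\textbf{Conclusion.}
A large optimum is enough for one-time learning to achieve the ratio $1-O(\epsilon+\delta)$, provided every LLM keeps a reserve of the same weighted value. The proof needs only to compare the sample with the whole stream and with one window of later arrivals.

\appendix
\section{Theoretical Proofs}

\subsection{Discussion of the Assumptions}\label{app:assump}

\noindent\textbf{General position.}
Multiply each $\hat d_{ij}$ by an independent uniform factor from $[1,1+\xi]$, with $\xi>0$ as small as desired. Then \eqref{eq:acc} holds with $\delta+\xi$. A tie between two given options of a query is a linear equation in $\gamma$ with fixed coefficients, and its constant term has a density. For $M+1$ different queries the constant terms are independent, so almost surely the $M+1$ equations in $M$ unknowns have no solution. There are finitely many such systems, so Assumption~\ref{as:ties} holds almost surely.

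With or without perturbation, $x(\gamma)$ is determined by the signs of at most $nM^2$ affine functions on $\mathbb R^M$. There is thus always a net with $\log|\Phi|=O(M\log(nM))$.

\medskip\noindent\textbf{Why $\alpha$ is a constant.}
The proof in~\cite{ws} absorbs powers of $1/\alpha$ into $O(\cdot)$, as we do. Some dependence on $\alpha$ is unavoidable. Letting $\alpha\to0$ leaves the routing unchanged and makes every instance satisfy the hypothesis of \eqref{eq:claim}. This includes the instances where only one query can be served, for which no online algorithm beats $1/e$ asymptotically~\cite{cdfs}.

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

\begin{proof}
Fix a nonzero vector $f\ge0$, scaled so that $\|f\|_\infty=1$, and fix $S\in\{P,W\}$. The set $S$ is a uniformly random subset of $Q$ of a fixed size, at least $\epsilon n$. Let $X=\sum_{j\in S}f_j$ and $\mu=\mathbb E X$. By~\cite[Theorem~4]{hoeffding}, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Together with $e^{tz}\le1+z(e^t-1)$ for $z\in[0,1]$, this gives
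\[
\mathbb E\,e^{tX}\le e^{\mu(e^t-1)}\le e^{\mu(t+t^2)}\qquad(|t|\le1).
\]
Markov's inequality at $t=\pm\epsilon$ shows that $|X-\mu|\le\epsilon\mu+L/\epsilon$, except with probability $2e^{-L}$. Multiplying by $n/|S|\le1/\epsilon$, we get
\[
\big|f[S]-f[Q]\big|\le\Delta:=\epsilon f[Q]+L/\epsilon^2 .
\]
There are two sets $S$ and at most $(M+1)|\Phi|$ vectors $f$, so all these bounds hold except with probability $8M|\Phi|e^{-L}=\epsilon$. When they hold, $f[Q]$ and $f[W]$ are within $2\Delta$ of $f[P]$. Moreover $\Delta\le\epsilon(f[P]+\Delta)+L/\epsilon^2$, and since $\epsilon\le1/3$ this gives $2\Delta\le3\epsilon f[P]+K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kkt}}\label{app:kkt}

\begin{proof}
The convex function $F(\cdot,P)/\epsilon$ has a subgradient $r\ge0$ at $\gamma^*$ with $\gamma_i^*r_i=\theta D/M$ for all $i$. Indeed, if $\theta D=0$, then $\gamma^*$ minimizes $F(\cdot,P)$ over $\gamma\ge0$, and this is the usual optimality condition. Otherwise the smooth function $D\prod_i(\gamma_i/\gamma_i^*)^{\theta/M}$ lies below $F(\gamma,P)/\epsilon$ and touches it at $\gamma^*$, so its gradient there is such a subgradient.

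A subgradient of a sum of maxima of affine functions is a sum of convex combinations of the active slopes. Hence
\[
r_i=B_i-\frac1\epsilon\sum_{j\in P}\hat g_{ij}y_{ij},
\]
where $(y_{ij})_i$ is a probability distribution on the options that attain $u_j(\gamma^*)$. Consequently
\[
\frac1\epsilon\sum_{j\in P}\sum_i\hat d_{ij}y_{ij}
=\frac1\epsilon\sum_{j\in P}u_j(\gamma^*)+\sum_i\gamma_i^*(B_i-r_i)=(1-\theta)D .
\]
On $P$, the routing $x(\gamma^*)$ is obtained from $y$ by deleting at most $M$ tied queries. The deletion raises no cost, and it lowers the last displayed quantity by at most $Ms/\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Assume the event of Lemma~\ref{lem:sample}. Write $\gamma=\gamma^*$ and $u_j=u_j(\gamma)$, and let $v,c_1,\dots,c_M$ belong to $x(\gamma)$. Let $p=\sum_i\gamma_ic_i$ be the vector of weighted costs. A routed query prefers its LLM to option $0$, so
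\begin{equation}\label{eq:key}
0\le\gamma_ic_{ij}\le p_j\le v_j\le s .
\end{equation}

\noindent\textbf{Step 1: $D$ is nearly $\opt$ or larger.}
By \eqref{eq:acc} and the definition of $u_j$,
\[
(1-2\delta)d_{ij}\le(1-\delta)\hat d_{ij}\le(1-\delta)(u_j+\gamma_i\hat g_{ij})\le u_j+\gamma_ig_{ij}.
\]
Summing over the pairs of an optimal assignment gives $(1-2\delta)\opt\le\sum_i\gamma_iB_i+u[Q]$. Now $u_j=v_j-p_j$, except that on at most $M$ tied queries $u_j$ is larger by at most $s$. Lemma~\ref{lem:sample} and \eqref{eq:key} therefore give
\begin{align*}
u[Q]&\le v[Q]-p[Q]+Ms\\
&\le(1+3\epsilon)v[P]-(1-3\epsilon)p[P]+(M+1)Ks+Ms\\
&\le u[P]+6\epsilon D+3\kappa\opt ,
\end{align*}
where the last line uses $p[P]\le v[P]\le D$ and \eqref{eq:large}. Since $D=\sum_i\gamma_iB_i+u[P]$, we obtain $(1-2\delta-3\kappa)\opt\le(1+6\epsilon)D$. Hence
\begin{equation}\label{eq:D}
D\ge(1-6\epsilon-2\delta-3\kappa)\opt\ge\opt/2 .
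\end{equation}

\noindent\textbf{Step 2: the window fits.}
We claim that $K\|c_i\|_\infty\le r_i+\kappa B_i$. Under (b) this is immediate from $\hat g_{ij}\le\frac43g_{ij}$. Under (a), combining \eqref{eq:key}, \eqref{eq:large} and \eqref{eq:D} gives
\[
\gamma_i\,K\|c_i\|_\infty\le Ks\le\frac{\kappa\opt}{M}\le\frac{\theta D}{M}=\gamma_ir_i ,
\]
and we may divide by $\gamma_i$ because the right side is positive. Lemmas~\ref{lem:sample} and~\ref{lem:kkt} now yield
\[
c_i[W]\le(1+3\epsilon)(B_i-r_i)+r_i+\kappa B_i\le(1+3\epsilon+\kappa)B_i .
\]
By \eqref{eq:w}, $w\le(1-2\epsilon)(1-\delta)(1-3\epsilon-\kappa)$. The true cost routed to LLM $i$ during $W$ is thus at most $(1+\delta)\,w\,c_i[W]\le(1-2\epsilon)B_i$. The first stage spends at most $(1+\delta)\epsilon B_i\le2\epsilon B_i$. So every query routed during $W$ is served.

\medskip\noindent\textbf{Step 3: the window earns enough.}
By the two lemmas, \eqref{eq:large} and \eqref{eq:D},
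\[
v[W]\ge(1-3\epsilon)(1-\theta)D-\frac{Ms}\epsilon-Ks\ge(1-9\epsilon-2\delta-5\kappa-\theta)\opt .
\]
Step 2, \eqref{eq:acc} and \eqref{eq:w} then give
\[
\alg\ge(1-\delta)\,w\,v[W]\ge\big(1-15\epsilon-4\delta-6\kappa-\theta\big)\opt .\qedhere
\]
\end{proof}

\section{Extended Related Work}\label{app:related}

\noindent\textbf{LLM Routing.}
Later work applies online linear programming to routing with several objectives~\cite{cyz}, and learns costs from feedback under a hard budget~\cite{qyzz}. We know of no other proof or correction of the theorem of~\cite{ws}.

\medskip\noindent\textbf{Online Packing.}
Case (b) of Theorem~\ref{thm:main} with $\theta=\delta=0$ is essentially the one-time learning result of~\cite{fhkms,awy}, and we claim no novelty for that statement. Feldman et al.\ define separate bad events for value and for cost, solve inequalities with square-root deviations, bound each load from both sides according to whether its weight is positive, and shrink the capacities to restore feasibility. Agrawal et al.\ also shrink the budgets, and prove feasibility and near-optimality in separate probabilistic lemmas. Here a single linear estimate, Lemma~\ref{lem:sample}, serves all these purposes. Because it is linear, it can be multiplied by the weights and summed, which is why Steps 1 and 3 need no bound on costs. The window absorbs the sampling error and the estimation error together.

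Ignoring the last arrivals in the analysis is a familiar device, used for instance by Kesselheim et al.~\cite{krtv} for a primal algorithm. When neither scores nor costs are restricted, the problem is random-order generalized assignment, for which Klimm and Knaack~\cite{kk} obtain the ratio $(1-\ln2)/2$.

\end{document}
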